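\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\hp}{{\hat\pi}}

\title{Instance-Optimal Query-Regret Tradeoffs in\\ Linear Bandits and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear bandits and tabular reinforcement learning when a reward is revealed only if the agent asks for it. We determine, instance by instance, how many queries are needed in a noisy stochastic environment by an agent that must guarantee regret $R$ against an adaptive adversary. The answer is governed by the Gaussian width of the set of near-optimal policies. In dimension $d$ and at horizon $T$, our lower and upper bounds match up to factors of $O(\ln^3(dT))$ in regret and queries, and an additive term. These factors do not depend on the number of policies, and the optimal policy need not be unique. One algorithm attains the bound on all instances, and it need not know the transitions once $R\ge\mathrm{poly}(d,\ln T)\sqrt T$. The lower bound comes from an adversary that imitates the feedback of a stochastic instance while hiding a Gaussian perturbation of its rewards.
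\end{abstract}

\section{Introduction}

In sequential decision-making, an agent repeatedly chooses an action or a policy and is evaluated by its regret against the best fixed choice. Most of the theory lets the agent see the reward of every decision. In practice, acting is often much cheaper than finding out how good the action was.

\citet{merlis} studied this issue in stochastic multi-armed bandits. They showed that logarithmically many queries suffice when the optimal arm is unique and, for standard reward families, do not suffice when it is not. They asked what happens in linear and combinatorial bandits and in reinforcement learning (RL), where they expected the size or structure of the optimal set to matter. They also asked about rewards that are partly adversarial. The two questions often arise together.

\begin{example}[Rating a dialogue system]
Conversations are logged for free, but each rating requires a person. There are exponentially many policies, and many of them may be equally good. The operator wants to know which turns to rate and how often.
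\end{example}

\begin{example}[Auditing suppliers]
A buyer chooses a bundle of suppliers each day and pays for every inspection. If quality is stable, inspections should become rare. The buyer must also be protected from suppliers who react to the inspections they have seen.
\end{example}

We address both questions. We fix a regret guarantee $R$ that must hold against every adversary, and find the number of queries that this guarantee forces on each stochastic instance $\theta$. Up to logarithmic factors and an additive term, it is the value $Q^*(\theta,R)$ of an experimental design problem (see Table~\ref{tab}).

\emph{Lower bounds.} In Section~\ref{sec:lower}, we show that the queries of any such agent must make the Gaussian width of the $\eps$-optimal policies roughly as small as $\eps$. This holds even for an agent tailored to $\theta$. The bound can exceed the usual change-of-measure bound by a factor of order $d$.

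\emph{Upper bounds.} In Section~\ref{sec:upper}, we give a single algorithm that matches the lower bound on all instances. In RL, when $R\ge\mathrm{poly}(d,\ln T)\sqrt T$, it matches even agents that know the transitions. In this regime, learning the dynamics therefore costs essentially no reward queries.

\begin{table}[h]
\centering
\caption{Queries needed for regret $R$ over $T$ rounds, up to logarithmic factors and an additive term. $Z_\eps$ is the set of $\eps$-optimal occupancy measures and $\gamma$ is its width under the best design. Ranges of $R$ are given in Section~\ref{sec:upper}.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
\textbf{Problem} & \textbf{Lower and upper bound}\\\hline
Linear bandit, any action set & $Q^*(\theta,R)$ of Definition~\ref{def:Q}\\
Episodic MDP, unknown transitions & $(T/R)^2\,\gamma(Z_{R/T})^2$\\\hline
Multi-armed bandit & $\sum_{x\ne x^*}(\Delta_x+R/T)^{-2}$\\
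Euclidean ball, $\|\theta\|_2=1/2$ & $d^2T/R$\\
Planar set with gap $|u|^p$, $1\le p\le2$ & $(T/R)^{2-2/p}$\\
Planar set with gap $|u|^p$, $p>2$ & $(T/R)^{2-2/p}+T(T/R^2)^{p/(p-2)}$\\\hline
\end{tabular}
\end{table}

\textbf{Related Work.}
\citet{efroni} proved worst-case regret bounds under a query budget in bandits and RL. \citet{seldin} studied adversarial bandits with paid observations, and \citet{tsuchiya} added logarithmic stochastic guarantees to that model. \citet{castro} saved labels in prediction with expert advice while keeping the worst-case regret. These works do not determine the query complexity of a given structured instance.

Best-of-both-worlds algorithms combine stochastic and adversarial guarantees \citep{bubeck,auer}. The linear bandit algorithms of \citet{lee21}, \citet{dann} and \citet{zhao} observe every reward and assume a unique optimal action. The instance-dependent regret bounds of \citet{lee21} and \citet{zhao} also lose a factor of at least the logarithm of the number of actions, or the dimension. We borrow from \citet{bubeck} and \citet{lee21} the idea of switching to an adversarial algorithm when a test fails, and of paying for late detection with negative regret.

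In pure exploration, designs for estimating differences between actions or policies were studied by \citet{soare}, \citet{fiez}, \citet{camilleri} and \citet{narang}. Designs that minimize a Gaussian width are due to \citet{katz}, and \citet{wagenmaker} used them for regret minimization. Our design objective is of the same type. To our knowledge, it was not known to be a lower bound, instance by instance, for all adaptive algorithms with an adversarial guarantee.

\section{Setting}

Rewards are attached to \emph{sites}. These are the points of a compact set $\X$ that spans $\mathbb R^d$, with $|\X|\ge2$. We write $\|\theta\|=\max_{x\in\X}|\ip x\theta|$. Playing a policy $\pi\in\Pi$ visits $H$ sites, and $z_\pi\in\mathbb R^d$ is their expected sum. We treat two problems.
\begin{itemize}
\item \emph{Linear bandits.} Here $H=1$, $\Pi=\X$ and $z_x=x$. This includes multi-armed bandits and combinatorial bandits with full-bandit feedback.
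\item \emph{Episodic MDPs} with $S$ states, $A$ actions, horizon $H$, a fixed initial state and fixed unknown transitions. Here $d=SAH$, and the sites are the unit vectors indexed by $(h,s,a)$. The class $\Pi$ is any set of deterministic Markov policies, and $z_\pi$ is the occupancy measure of $\pi$.
\end{itemize}

The interaction lasts $T\ge2$ rounds. In round $t$, the environment picks $\theta_t$ with $\|\theta_t\|\le1$, and the agent simultaneously picks $\pi_t$. The agent sees the visited sites and queries any subset of them. A query at $x$ returns an independent reward in $\{-1,1\}$ with mean $\ip x{\theta_t}$. An \emph{adversary} may use private randomness and the whole past, including past queries. The \emph{stochastic instance} $\theta$ has $\theta_t=\theta$ for all $t$. We denote the total number of queries by $B^q(T)$ and let
\[
\Reg(T)=\E\Big[\max_{\pi\in\Pi}\sum_{t=1}^T\ip{z_\pi-z_{\pi_t}}{\theta_t}\Big].
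\]
A strategy is \emph{$R$-robust} if $\Reg(T)\le R$ against every adversary. Since an adversary may switch to $\theta_t=0$, the same bound then holds at all shorter horizons.

For an instance $\theta$, let $z^*$ maximize $\ip{z_\pi}\theta$ and let $\Delta_\pi=\ip{z^*-z_\pi}\theta\in[0,2H]$. The set of $\eps$-optimal mixtures is
\[
Z_\eps=\{z\in\mathrm{conv}\{z_\pi:\pi\in\Pi\}:\ \ip{z^*-z}\theta\le\eps\}.
\]
An \emph{allocation} is a finitely supported $n:\X\to[0,\infty)$. We write $|n|=\sum_xn_x$ and $V(n)=\sum_xn_xxx^\top$. When $V(n)$ is invertible, we let $\xi_n\sim\Nor(0,V(n)^{-1})$ and define the Gaussian width
\[
\W(n,Z)=\E\max_{z\in Z}\ip z{\xi_n}.
\]

\begin{definition}\label{def:Q}
In linear bandits, let
\[
Q(\theta,\eps,R)=\inf\Big\{|n|:\ \W(n,Z_\eps)\le\eps,\ \ \sum_xn_x(\Delta_x+\eps)\le R\Big\}.
\]
In MDPs, we omit the second constraint. In both cases, $Q^*(\theta,R)=\sup_{\eps\ge R/T}Q(\theta,\eps,R)$.
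\end{definition}

The first constraint asks that estimation noise does not make any $\eps$-optimal mixture look much better than the others. The second asks that the queries fit into $R/\eps$ rounds and cost at most $R$ in regret.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and
\[
\ell=\ln(2dT),\qquad D=2d\min\{d,\ln(2|\X|)\}.
\]
Note that $D\ge2d\ge2H$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $\Sigma\preceq\Sigma'$, a convex function has no larger mean under $\Nor(0,\Sigma)$ than under $\Nor(0,\Sigma')$.
\item[(F2)] For $a\ge1$, convexity gives $Z_{a\eps}-z^*\subseteq a(Z_\eps-z^*)$. Hence $\W(n,Z_{a\eps})\le a\W(n,Z_\eps)$.
\item[(F3)] There is an allocation $n^\circ$ with $|n^\circ|=d$ and $x^\top V(n^\circ)^{-1}x\le1$ for all $x\in\X$ \citep{kiefer}. In MDPs, we take $n^\circ_x=1$.
\end{enumerate}
Let $\gamma(Z)=\inf_{|n|=1}\W(n,Z)$. By scaling and (F2), in MDPs we have
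\begin{equation}\label{eq:closed}
Q^*(\theta,R)=(T/R)^2\,\gamma(Z_{R/T})^2 .
\end{equation}

\section{Failures of Existing Approaches}

\textbf{Failure of identify-then-commit.}
An agent could identify a good policy and stop querying. An adversary would then change the rewards and cause linear regret. A robust agent must keep checking, at times that cannot be predicted.

\textbf{Failure of two-point arguments.}
Instance-dependent lower bounds usually compare $\theta$ with one alternative at a time. This controls the \emph{diameter} of $Z_\eps$ in the norm given by $V(n)^{-1}$. Algorithms, however, must control the estimation error over all of $Z_\eps$. Suppose that the agent reaches one of $S$ equally likely states and then chooses between two tied actions. A diameter of $\eps$ requires $O(1/\eps^2)$ queries, whereas a width of $\eps$ requires $\Omega(S/\eps^2)$. The gap is of order $\ln|\Pi|$, which is polynomial in the size of the problem. To close it, we need a lower bound that uses all directions at once.

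\section{Lower Bounds}\label{sec:lower}

\subsection{Robust Strategies}

\begin{theorem}\label{thm:lower}
Let $D\le R\le2HT$ and $\|\theta\|\le1/2$. Every $R$-robust strategy satisfies
\[
\E_\theta[B^q(T)]\ \ge\ \frac{Q^*(\theta,C\ell R)}{C\ell}-D .
\]
In MDPs, it suffices that the strategy is $R$-robust under the true transitions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Let $n$ be the expected query allocation of the strategy on $\theta$. The adversary draws a hidden Gaussian vector $h$ whose covariance is roughly $V(n)^{-1}$, and plays
\[
\theta_t=\theta+\kappa\,(h-\hat h_t).
\]
Here $\kappa$ is of order $1/\sqrt\ell$, and $\hat h_t$ is the posterior mean of $h$ given the information released by past queries. Thus, the adversary removes every part of the perturbation that could have been learned. This is the innovations construction of filtering theory \citep{kailath}.

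Up to a negligible error, the feedback has the same law as on $\theta$. The strategy therefore makes the same queries and earns the same reward as on $\theta$, however adaptive it is. The best policy in hindsight, on the other hand, profits from the part of $h$ that stayed hidden. Its gain per round is of order $\kappa\W(n,Z_\eps)$, so this width must be small.

\subsection{Strategies for Stochastic Instances Only}

For finite policy classes, giving up robustness saves at most a factor of order $\ln|\Pi|$ (see Appendix~\ref{app:stat}).

\begin{proposition}\label{prop:stat}
Let $D\le R\le2HT$, $\|\theta\|\le1/2$ and $L=\ln(2|\Pi|)<\infty$. Every strategy with $\Reg(T)\le R$ on all stochastic instances satisfies $\E_\theta[B^q(T)]\ge Q^*(\theta,CLR)/(CL)-d$.
\end{proposition}

\section{Upper Bounds}\label{sec:upper}

Algorithm~\ref{alg} works in phases of doubling length. It keeps a leader $\hp$ and weights $w_\pi$ that estimate $\Delta_\pi+\eps$. In each phase it follows a fixed randomized \emph{plan}, which specifies what to play, what to query, and estimates $Y_t(\pi)$ of $\ip{z_\hp-z_\pi}{\theta_t}$. The plan uses a nearly smallest allocation $n$ with $\E\|\xi_n\|_w=O(1)$, where
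\[
\|v\|_w=\max_{\pi\in\Pi}\frac{|\ip{z_\hp-z_\pi}v|}{w_\pi}.
\]
The plans are specified in Appendices~\ref{app:lin} and~\ref{app:mdp}. If the estimates stop looking stochastic, the algorithm \emph{switches}: it runs a given robust strategy for all remaining rounds. Robust strategies with regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ that query every reward are known for both problems \citep{bartlett,lee20}.

\begin{algorithm}[h]
\caption{Width-Aware Querying}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} tolerance $R$ and a fallback strategy. Let $M=\lceil C\ell\rceil$ for a large enough $C$.
\State In MDPs, run the query-free warm-up of Lemma~\ref{lem:warm}.
\State Choose any leader $\hp$ and set $w_\pi=R$ for all $\pi$.
\For{$j=0,1,2,\dots$}
\State Set $\eps=2^{-j}R$ and $N=2^jM$. Compute a plan, and switch if there is none.
\For{$u=1,\dots,N$}
\State Follow the plan for one round. Let $S_u(\pi)$ be the sum of $Y_t(\pi)$ over this phase.
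\State Switch if $S_u(\pi)\notin[-N(\eps+w_\pi/20),\ 5Nw_\pi]$ for some $\pi$.
\EndFor
\State Set $w'_\pi=\eps/2+\mathrm{clip}_{[0,2H]}(S_N(\pi)/N)$. Switch if $w'_\pi<w_\pi/16$ for some $\pi$.
\State Set $w\gets w'$ and $\hp\in\arg\min_\pi S_N(\pi)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $R\ge D$. In MDPs, assume also that $R\ge C_0Hd^4\ell\sqrt T$ for a large enough absolute constant $C_0$. If the fallback is $R_0$-robust, then Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item Against every adversary, $\Reg(T)\le C\ell^2R+R_0$.
\item On every stochastic instance $\theta$, $\E[B^q(T)]\le C\ell^2\,(Q^*(\theta,R)+d)$.
\item Part 2 still holds if an adversary corrupts $\theta$ subject to $\sum_t\max_\pi|\ip{z_\pi}{\theta_t-\theta}|\le R$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Running the algorithm with the tolerance $C\ell R$ of Theorem~\ref{thm:lower} gives our main conclusion.

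\begin{corollary}[Instance optimality]\label{cor}
Let $R\le 2HT$ satisfy the conditions of Theorem~\ref{thm:upper}, and suppose that an $R$-robust strategy exists. Then there is one $C\ell^3R$-robust strategy $\mathcal A$ such that, for every $\|\theta\|\le1/2$ and every $R$-robust strategy $\mathcal B$,
\[
\E^{\mathcal A}_\theta[B^q(T)]\ \le\ C\ell^3\big(\E^{\mathcal B}_\theta[B^q(T)]+D\big).
\]
The strategy $\mathcal B$ may depend on $\theta$ and on the transitions, while $\mathcal A$ depends on neither.
\end{corollary}

\subsection{Discussion and Comparisons}

Equation~\eqref{eq:closed} gives the RL form of the dichotomy of \citet{merlis}. Suppose first that all optimal policies have the same occupancy measure. For $\eps$ below the smallest positive gap, $Z_\eps-z^*$ is then $\eps$ times a fixed set. Hence $Q^*$ stays bounded as $R/T\to0$, and polylogarithmically many queries suffice for $\tilde O(\sqrt T)$ adversarial regret. Otherwise, $Q^*$ is asymptotic to $\gamma(Z_0)^2(T/R)^2$. The relevant size of the optimal set is thus its width $\gamma(Z_0)$.

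In multi-armed bandits, our query bound agrees up to logarithms with that of the BuFALU algorithm of \citet{merlis} at accuracy $R/T$. Our results show that this number of queries is necessary at finite horizons, and that it also suffices for adversarial protection. BuFALU additionally has logarithmic regret on easy instances, which we do not claim for Algorithm~\ref{alg}.

\subsection{Illustrations}

The following values are derived in Appendix~\ref{app:ex}.

\begin{proposition}\label{prop:ex}\hfill
\begin{enumerate}
\item In a $K$-armed bandit with an optimal arm $x^*$ and $R\ge4\sqrt{KT\ln K}$, $Q^*$ is within a factor $O(\ln K)$ of $\sum_{x\ne x^*}(\Delta_x+R/T)^{-2}$.
\item On the unit ball with $d\ge2$, $\|\theta\|_2=1/2$ and $Cd\sqrt T\le R\le T/2$, we have $Q^*\asymp d^2T/R$.
\item Let $p\ge1$, $\X=\{(u,1-|u|^p):|u|\le1\}$, $\theta=(0,1/2)$ and $C\sqrt T\le R\le T/2$. With constants depending on $p$,
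\[
Q^*\asymp\begin{cases}(T/R)^{2-2/p},&p\le2,\\ (T/R)^{2-2/p}+T(T/R^2)^{p/(p-2)},&p>2.\end{cases}
\]
\item Consider a two-step MDP in which a forced first action leads to state $s$ with probability $\rho_s$, and the agent then chooses freely between two tied actions. Then $Q^*\asymp(T/R)^2(\sum_s\rho_s^{2/3})^3$.
\end{enumerate}
\end{proposition}

Part 3 shows that uniqueness of the optimum is not the right criterion on continuous sets. The optimum is unique for every $p$. Yet at $R\asymp\sqrt T$, the number of queries is of order $T^{1-1/p}\le\sqrt T$ for $p\le2$, and it jumps to order $T$ for every $p>2$.

\section{Summary and Future Work}

We characterized the number of rewards that a robust agent must observe on a given instance of a linear bandit or a tabular MDP. It is determined by the Gaussian width of the near-optimal policies, and one algorithm attains it on all instances.

Several limitations remain. In MDPs, the upper bound needs $R$ to exceed the minimax regret by a polynomial in $S$, $A$ and $H$. The algorithm knows $T$, and we make no claim about its running time. The lower bound needs mean rewards bounded away from $\pm1$, so it says nothing about nearly deterministic rewards. It also uses an adversary that sees past queries. Against oblivious adversaries we only have Proposition~\ref{prop:stat}, which leaves a factor of $\ln|\Pi|$. Finally, the additive term $D$ rules out nonparametric reward classes. Removing it would extend the theory to contextual bandits with general policy classes.

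\appendix

\section{Lower Bounds}

Both proofs bound $Q(\theta,\eps,\cdot)$ for every $\eps\ge R/T$. It suffices to treat $\eps\le2H$. Indeed, for $\eps>2H$ we have $Z_\eps=Z_{2H}$, and an allocation that is feasible at level $2H$ becomes feasible at level $\eps$ when multiplied by $(2H/\eps)^2$.

Fix $\eps\in[R/T,2H]$ and let $\tau=\lceil R/\eps\rceil\le T$, so that $R\le\tau\eps\le2R$. Let $n$ be the expected allocation of the queries made in the first $\tau$ rounds on the instance $\theta$. If $\X$ is infinite, Carath\'eodory's theorem replaces this measure by a finitely supported one with the same $|n|$, $V(n)$ and $\sum_xn_x\Delta_x$. In linear bandits, $|n|\le\tau$ and $\sum_xn_x\Delta_x\le R$. Therefore, for $0\le\beta\le D/d$,
\begin{equation}\label{eq:cost}
\sum_x(n_x+\beta n^\circ_x)(\Delta_x+\eps)\le R+2R+4D\le7R .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

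Let $m=n+(D/d)n^\circ$ and $V=V(m)$. We will show that
\begin{equation}\label{eq:goal}
\W(m,Z_\eps)\le C\sqrt\ell\,\eps .
\end{equation}
The allocation $C^2\ell m$ then has width at most $\eps$ and size at most $C^2\ell(\E_\theta[B^q(T)]+D)$. Together with \eqref{eq:cost}, this proves the theorem.

Let $h\sim\Nor(0,V^{-1})$. By (F3), $x^\top V^{-1}x\le d/D\le1$ for every site. The Cauchy--Schwarz inequality and the usual bound on a maximum of Gaussians give
\begin{equation}\label{eq:hsmall}
\E\|h\|\le\sqrt{d/D}\,\min\big\{\sqrt d,\sqrt{2\ln(2|\X|)}\big\}\le1 .
\end{equation}
Let $\kappa=c/\sqrt\ell$ for a small enough $c$.

\paragraph{Step 1: an ideal process.}
Run the strategy for $\tau$ rounds with the following feedback. Each query at a site $x$ creates a latent variable $y=\ip xh+g$, where $g\sim\Nor(0,1)$ is fresh. Let $\F_t$ contain the agent's history and the latent variables before round $t$, but not $h$. Let $\hat h_t=\E[h\mid\F_t]$. Given $y$, a query in round $t$ returns a random sign with mean
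\[
\ip x\theta+\mathrm{clip}_{[-1/2,1/2]}\big(\kappa(y-\ip x{\hat h_t})\big).
\]
The agent's choices and rewards depend on $h$ only through the latent variables. Therefore,
\begin{equation}\label{eq:post}
h\mid\F_t\ \sim\ \Nor\big(\hat h_t,(V+V_{t-1})^{-1}\big),
\end{equation}
where $V_{t-1}$ is the sum of $xx^\top$ over the queries before round $t$. This remains true if we also condition on the policy, the sites and the query decisions of round $t$.

Under this conditioning, $y-\ip x{\hat h_t}$ is symmetric around zero, so the returned sign has mean $\ip x\theta$. In MDPs, the covariance in \eqref{eq:post} is diagonal and the sites of an episode are distinct, so the signs of one episode are independent. Hence \emph{the agent's history has exactly the same law as on the instance $\theta$}. In particular, $\E V_\tau=V(n)\preceq V$.

Define $\theta_t=\theta+\kappa(h-\hat h_t)$ and
\[
\Gamma=\max_\pi\sum_{t\le\tau}\ip{z_\pi-z_{\pi_t}}{\theta_t}.
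\]

\paragraph{Step 2: an upper bound on $\E\Gamma$.}
Consider the following adversary. It draws $h$ and plays $\theta_t$. After each query, it draws $y$ from its ideal conditional law given $h$, the past, the site and the returned sign. It computes $\hat h_t$ from the latent variables by the same formula as in the ideal process. After round $\tau$, or as soon as $\kappa\|h-\hat h_t\|>1/4$, it plays $0$ forever. This adversary is valid, since its parameters have norm at most $3/4$.

We couple it with the ideal process. By \eqref{eq:hsmall}, \eqref{eq:post}, (F1) and Gaussian concentration, in the ideal process
\[
\Pr\big(\kappa\|h-\hat h_t\|>1/4\big)\le\exp\big(-\tfrac12(\tfrac1{4\kappa}-1)^2\big)\le(HT)^{-3}.
\]
Outside this event, condition on $h$, $\F_t$ and the queried sites. The ideal signs are independent, and the mean of each differs from $\ip x{\theta_t}$ by at most $\E(\kappa|g|-1/4)^+\le(HT)^{-3}$. There are at most $HT$ queries, so the two processes can be coupled to agree except with probability $2(HT)^{-2}$.

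In both processes, the realized regret is at most $2H\sum_t\|\theta_t\|$ in absolute value, and so has $L^2$ norm at most $CHT$. Robustness and the Cauchy--Schwarz inequality give, in the ideal process,
\begin{equation}\label{eq:Gupper}
\E\Gamma\le R+C\le C\tau\eps .
\end{equation}

\paragraph{Step 3: a lower bound on $\E\Gamma$.}
Let $\sigma(v)=\max_{z\in Z_\eps}\ip zv$, which is convex. By \eqref{eq:post}, $\E\ip{z_{\pi_t}}{h-\hat h_t}=0$. The maximum in $\Gamma$ is at least the maximum over $z\in Z_\eps$, and each such $z$ satisfies $\ip{z-z_{\pi_t}}\theta\ge-\eps$. Thus,
\begin{equation}\label{eq:Glower}
\E\Gamma\ \ge\ \kappa\,\E\,\sigma\Big(\sum_{t\le\tau}(h-\hat h_t)\Big)-\tau\eps .
\end{equation}
Let $U=V^{-1/2}V_\tau V^{-1/2}$ and $J=(I+U)^{-1/2}$. By \eqref{eq:post}, $h-\hat h_{\tau+1}=V^{-1/2}J\xi$, where $\xi\sim\Nor(0,I)$ is independent of $\F_{\tau+1}$. Hence
\[
\sum_{t\le\tau}(h-\hat h_t)=\tau V^{-1/2}J\xi+\sum_{t\le\tau}(\hat h_{\tau+1}-\hat h_t).
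\]
Both $J$ and the last sum are $\F_{\tau+1}$-measurable, and the sum has mean zero. Jensen's inequality, conditionally on $\xi$, gives
\[
\E\,\sigma\Big(\sum_{t\le\tau}(h-\hat h_t)\Big)\ \ge\ \tau\,\E\,\sigma\big(V^{-1/2}\,\E[J]\,\xi\big).
\]
Since $(1+u)^{-1/2}\ge1-u/2$ for $u\ge0$ and $\E U\preceq I$, we have $\E[J]\succeq I/2$. Hence $\E[J]^2\succeq I/4$. By (F1), the right-hand side is at least $\frac\tau2\W(m,Z_\eps)$. Combining this with \eqref{eq:Gupper} and \eqref{eq:Glower} yields $\W(m,Z_\eps)\le C\eps/\kappa$, which is \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

A mixture in $Z_\eps$ gives $\Delta_\pi+\eps$ an average of at most $2\eps$. The bound on a maximum of Gaussians thus shows that, for any allocation $m$,
\begin{equation}\label{eq:union}
\W(m,Z_\eps)\le2\eps\sqrt{2\ln|\Pi|}\ \max_\pi\frac{\|z_\pi-z^*\|_{V(m)^{-1}}}{\Delta_\pi+\eps}.
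\end{equation}
Let $m=n+n^\circ$ and take any $h$ with $\|h\|_{V(m)}\le1/4$. By (F3), $\|\theta\pm h\|\le3/4$. The KL divergence between random signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. By the chain rule, the divergence between the first $\tau$ rounds on $\theta$ and on $\theta\pm h$ is at most $\frac{16}7\|h\|^2_{V(n)}\le\frac17$. By Pinsker's inequality, the total variation distance is less than $0.27$.

Let $\bar z=\frac1\tau\sum_{t\le\tau}z_{\pi_t}$. On each of the instances $\theta\pm h$, Markov's inequality shows that $\bar z$ fails to be $5\eps$-optimal for that instance with probability at most $1/5$. On $\theta$, each of these two events has probability less than $0.47$. So some realization of $\bar z$ is $5\eps$-optimal for both instances. For this realization,
\[
\ip{z_\pi-\bar z}h\le5\eps+\Delta_\pi\qquad\text{and}\qquad\ip{\bar z-z^*}h\le5\eps .
\]
Adding the two inequalities and maximizing over $h$ gives $\|z_\pi-z^*\|_{V(m)^{-1}}\le40(\Delta_\pi+\eps)$. By \eqref{eq:union}, the allocation $CLm$ has width at most $\eps$, and \eqref{eq:cost} completes the proof. \qed

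\section{Upper Bounds}\label{app:upper}

We first analyze the algorithm for any accurate plans, and then construct the plans. Rounds are indexed from the start of the current phase. In every phase, $N\eps=MR$. Phase $j\ge1$ begins only if $2^{j-1}M<T$. Hence $\eps\ge R/T$ in every phase, and there are at most $C\ell$ phases.

\begin{definition}
A \emph{plan} consists of a distribution $p$ over policies with $\sum_\pi p(\pi)w_\pi\le3\eps$, a querying rule, and estimates $Y_t(\pi)$ with $Y_t(\hp)=0$. The policy of each round is drawn afresh from $p$. The phase is \emph{accurate} if, for all its rounds $u$ and all $\pi$,
\[
\Big|S_u(\pi)-\sum_{t\le u}\ip{z_\hp-z_\pi}{\theta_t}\Big|\le\frac{Nw_\pi}{40}.
\]
\end{definition}

Since $\min_\pi S_N(\pi)\le0$, every phase has $w_\hp=\eps$ and $\eps\le w_\pi\le\eps+2H$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:adv}
Suppose that all phases are accurate, and let $\bar z_t=\sum_\pi p(\pi)z_\pi$ for the plan of round $t$. For every $\pi$, the sum of $\ip{z_\pi-\bar z_t}{\theta_t}$ over all rounds of all phases is at most $C\ell MR$.
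\end{lemma}

\begin{proof}
Discard the round in which the test fails, if there is one. It contributes at most $2H\le R$. Let $G_j(\pi)$ be the sum of $\ip{z_\hp-z_\pi}{\theta_t}$ over the remaining rounds of phase $j$. This phase contributes $\sum_{\pi'}p(\pi')G_j(\pi')-G_j(\pi)$.

By accuracy and the upper test, $G_j(\pi')\le6Nw_{\pi'}$, so the first term is at most $18MR$. Now fix $\pi$, and write $w_j$ and $N_j$ for its weight and the nominal length of phase $j$. By accuracy and the lower test,
\[
-G_j(\pi)\le MR+\tfrac3{40}N_jw_j .
\]
If all $N_j$ rounds pass the test, then
\[
S_N(\pi)\ge N_j(w_{j+1}-\eps/2)-N_j(\eps+w_j/20).
\]
When $S_N(\pi)\ge0$, this follows from the definition of $w_{j+1}$. Otherwise $w_{j+1}=\eps/2$, and it is the lower test. For such a phase we thus have
\[
-G_j(\pi)\le\tfrac32MR+\tfrac3{40}N_jw_j-N_jw_{j+1}.
\]
Every phase but the last is of this kind. Since $N_{j+1}=2N_j$, the negative term of phase $j$ cancels the term $\frac3{40}N_{j+1}w_{j+1}$ of phase $j+1$. Finally, $N_0w_0=MR$. Summing over the phases proves the claim.
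\end{proof}

\begin{lemma}\label{lem:sto}
Suppose that the environment is as in part 3 of Theorem~\ref{thm:upper}. As long as the phases are accurate, no test causes a switch, and each phase starts with
\begin{equation}\label{eq:inv}
\Delta_\hp\le\eps,\qquad\tfrac14(\Delta_\pi+\eps)\le w_\pi\le2(\Delta_\pi+\eps)\quad\text{for all }\pi .
\end{equation}
Moreover, under \eqref{eq:inv}, every allocation with $\W(n,Z_\eps)\le\eps$ satisfies $\E\|\xi_n\|_w\le16$.
\end{lemma}

\begin{proof}
In phase $0$, \eqref{eq:inv} holds because $w_\pi=\eps=R\ge2H$. Assume that it holds in an accurate phase. The corruption adds an error of at most $2R\le Nw_\pi/40$, as $M\ge80$. So
\[
|S_u(\pi)-u(\Delta_\pi-\Delta_\hp)|\le Nw_\pi/20 .
\]
Since $\Delta_\hp\le\eps$ and $\Delta_\pi\le4w_\pi$, the test passes in every round.

Let $\eps'=\eps/2$. By \eqref{eq:inv}, $w_\pi/20\le0.1\Delta_\pi+0.2\eps'$. Therefore,
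\[
\max\{\eps',\,0.9\Delta_\pi-1.2\eps'\}\le w'_\pi\le1.1\Delta_\pi+1.2\eps'.
\]
The right side is at most $2(\Delta_\pi+\eps')$. The left side is at least $(\Delta_\pi+\eps')/4$, as one sees by separating $\Delta_\pi\le3\eps'$ from $\Delta_\pi>3\eps'$. In particular, $w'_\pi\ge(\Delta_\pi+\eps)/8\ge w_\pi/16$, so the last test passes too. Let $\Delta$ be the gap of the new leader. Comparing its value of $S_N$ with that of an optimal policy gives $\Delta\le0.1\Delta+0.4\eps'$, so $\Delta\le\eps'$. This completes the induction.

For the last claim, both $z_\hp$ and $z_\hp+\frac\eps{\Delta_\pi+\eps}(z_\pi-z_\hp)$ lie in $Z_{2\eps}$. Hence $\|v\|_w\le\frac4\eps\max_{z,z'\in Z_{2\eps}}\ip{z-z'}v$. By (F2), $\E\|\xi_n\|_w\le\frac8\eps\W(n,Z_{2\eps})\le16$.
\end{proof}

The next lemma is proved in Appendices~\ref{app:lin} and~\ref{app:mdp}.

\begin{lemma}\label{lem:plans}
Under the conditions of Theorem~\ref{thm:upper}, plans can be chosen with the following properties, against any adversary. The warm-up and each phase have a failure event, and the probability that any of them occurs is at most $C/T$. Every phase before the first failure is accurate. If no failure has occurred before a phase, \eqref{eq:inv} holds and $Q(\theta,\eps,R)<\infty$, then the plan exists and makes at most $CM(Q(\theta,\eps,R)+d)$ queries in conditional expectation.
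\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Split the regret into the warm-up, the phases, and the rounds after the switch. The warm-up costs at most $2R$. Conditionally on the past, the last part costs at most $R_0$. In the middle part, replacing $z_{\pi_t}$ by $\bar z_t$ does not change the expectation, since the difference is a stopped martingale that does not depend on the comparator. By Lemmas~\ref{lem:adv} and~\ref{lem:plans}, this part costs at most $C\ell MR+2HT\cdot C/T\le C\ell^2R$. This proves part 1.

Part 2 is a special case of part 3. For part 3, we may assume that $Q^*(\theta,R)<\infty$. By Lemmas~\ref{lem:sto} and~\ref{lem:plans}, there is no switch before the first failure. Each of the at most $C\ell$ phases that start before it makes at most $CM(Q^*(\theta,R)+d)$ queries in expectation. Failures add at most $HT\cdot C/T\le Cd$.
\end{proof}

\subsection{Concentration Without a Union Bound}

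The symmetrization in the next proof follows \citet{rakhlin}. We write $\E_t$ for the expectation given the past and $\theta_t$.

\begin{lemma}\label{lem:conc}
Let $V\succ0$, $\xi\sim\Nor(0,V^{-1})$ and $\tau>0$, and let $\|\cdot\|_\diamond$ be a seminorm. Let $x_1,\dots,x_N$ be identically distributed vectors, each independent of the past and of $\theta_t$, with $x_t^\top V^{-1}x_t\le1$ and $\tau\E[x_tx_t^\top]\preceq2V$. Let $r_t\in\{-1,1\}$ be adapted and let $\hat\theta_t=\tau V^{-1}x_tr_t$. If $N\ge\ell\tau$, then with probability at least $1-T^{-3}$,
\[
\max_{u\le N}\Big\|\sum_{t\le u}(\hat\theta_t-\E_t\hat\theta_t)\Big\|_\diamond\le C\sqrt{\ell\tau N}\ \E\|\xi\|_\diamond .
\]
\end{lemma}

\begin{proof}
Let $X_t=\tau V^{-1}x_t$, let $s_t$ be independent uniform signs, and let $\hat\theta'_t$ be a conditionally independent copy of $\hat\theta_t$. For every convex $\Psi$,
\[
\E_t\Psi(\hat\theta_t-\E_t\hat\theta_t)\le\E_t\Psi\big(s_t(\hat\theta_t-\hat\theta'_t)\big)\le\E_t\Psi(2s_t\hat\theta_t)=\E\Psi(2s_tX_t).
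\]
The last law does not depend on the past. Shifts and averages of convex functions are convex, so we can apply this inequality for $t=N,N-1,\dots,1$ in turn. Jensen's inequality then replaces $s_t$ by $\sqrt{\pi/2}\,g_t$, with $g_t$ standard normal. For $k=\lceil3\ell\rceil$, we obtain
\[
\E\Big\|\sum_{t\le N}(\hat\theta_t-\E_t\hat\theta_t)\Big\|_\diamond^k\le\E\Big\|\sqrt{2\pi}\sum_{t\le N}g_tX_t\Big\|_\diamond^k\le(\sqrt{2\pi}\,\tau)^k\ \E\Lambda^{k/2}\ \E\|\xi\|_\diamond^k .
\]
Here $\Lambda$ is the largest eigenvalue of $\sum_tV^{-1/2}x_tx_t^\top V^{-1/2}$, and the second step is (F1) conditionally on the $x_t$.

The matrix Chernoff bound \citep{tropp} concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most one. If the mean of the sum has norm at most $a$, its largest eigenvalue satisfies $\E e^\Lambda\le de^{(e-1)a}$. With $a=2N/\tau\ge2\ell$, this gives $\E\Lambda^{k/2}\le(CN/\tau)^{k/2}$. Gaussian concentration gives $\E\|\xi\|_\diamond^k\le(C\sqrt k\,\E\|\xi\|_\diamond)^k$. The claim follows from Doob's maximal inequality, applied to the $k$-th power at $e$ times the resulting $L^k$ bound.
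\end{proof}

Below, $x_t$ is the queried site, or $0$ if there is no query. If a phase ends early, we continue it fictitiously with $\theta_t=0$ when applying the lemma.

\subsection{Proof of Lemma~\ref{lem:plans} for Linear Bandits}\label{app:lin}

If $\eps\ge80$, play the leader, make no query, and set $Y_t=0$. This is accurate because reward differences are at most $2\le w_\pi/40$.

If $\eps<80$, choose an allocation $n$ whose size is within $1$ of the infimum, subject to
\[
\sum_xn_xw_x\le2R,\qquad\E\|\xi_n\|_w\le16 .
\]
If these constraints are infeasible, there is no plan. Let $m=n+n^\circ$ and $\tau=42R/\eps$. Since $w_x\ge\eps$ and $d\le R/2$, we have $|m|\le\tau$. In each round, play and query $x$ with probability $m_x/\tau$. With the remaining probability, play the leader without a query. Then
\[
\sum_xp(x)w_x\le\eps+\frac{2R+d(2+\eps)}\tau\le3\eps .
\]
Let $\hat\theta_t=\tau V(m)^{-1}x_tr_t$ and $Y_t(\pi)=\ip{z_\hp-z_\pi}{\hat\theta_t}$, so that $\E_t\hat\theta_t=\theta_t$. By (F3) and (F1), Lemma~\ref{lem:conc} applies with $V=V(m)$, the seminorm $\|\cdot\|_w$ and $N/\tau=M/42$. Its bound is at most $CN\sqrt{\ell/M}\le N/40$. The phase is therefore accurate except with probability $T^{-3}$.

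Under \eqref{eq:inv}, Lemma~\ref{lem:sto} shows that every allocation feasible for $Q(\theta,\eps,R)$ satisfies the two constraints above. The expected number of queries is then at most $N|m|/\tau\le M(Q(\theta,\eps,R)+1+d)$. \qed

\subsection{Proof of Lemma~\ref{lem:plans} for MDPs}\label{app:mdp}

Let $P_x$ be the next-state distribution at site $x$. The warm-up learns all occupancies up to a constant factor. It uses bonuses inversely proportional to the visit counts, as in \citet{menard}. If it exhausts the horizon, there is nothing more to prove.

\begin{lemma}\label{lem:warm}
Using $\lfloor R/H\rfloor$ episodes and no queries, one can compute vectors $z^0_\pi$ such that, with probability at least $1-1/T$, for all $\pi\in\Pi$ and all $x$,
\[
z_\pi(x)\le3z^0_\pi(x)+\zeta,\qquad z^0_\pi(x)\le3z_\pi(x)+\zeta,\qquad\text{where }\zeta=CH^3d^2\ell^2/R .
\]
\end{lemma}

\begin{proof}
Before episode $k$, let $N_k(x)$ be the visit counts, $P^k$ the empirical transitions, and $z^k_\pi$ their occupancies. Let $b_k(x)=\min\{1,CSH\ell/N_k(x)\}$. Play a policy $\pi_k\in\Pi$ that maximizes $\ip{z^k_\pi}{b_k}$, and call the maximum $v_k$. At the end, output $z^k$ for the $k$ with the smallest $v_k$.

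By Bernstein's inequality and a union bound, with probability at least $1-1/(2T)$,
\[
|P^k_x(s)-P_x(s)|\le\frac{P_x(s)}{2H}+\frac{CH\ell}{N_k(x)}\qquad\text{for all }k,x,s .
\]
Hence $P^k_xf\le(1+1/H)P_xf+b_k(x)$ for every $f$ with values in $[0,1]$, and the same holds with $P$ and $P^k$ exchanged. Let $a$ be a nonnegative function on sites whose sum along every trajectory is at most one. Applying these inequalities to its value functions, step by step, gives
\begin{equation}\label{eq:mult}
\ip{z^k_\pi}a\le e\ip{z_\pi}{a+b_k},\qquad\ip{z_\pi}a\le e\ip{z^k_\pi}{a+b_k}.
\end{equation}
Taking $a=b_k/H$ shows that $\ip{z^k_\pi}{b_k}$ and $\ip{z_\pi}{b_k}$ are within a factor $2eH$ of each other.

By summing a harmonic series at each site, the bonuses actually collected total at most $CdSH\ell^2$. Each episode collects at most $H$. By the multiplicative Chernoff bound for martingales, with probability at least $1-1/(2T)$ we also have $\sum_k\ip{z_{\pi_k}}{b_k}\le CdSH\ell^2$. Therefore $\min_kv_k\le CdSH^3\ell^2/R$. For the chosen $k$, both bonus terms in \eqref{eq:mult} are at most $CdSH^4\ell^2/R\le\zeta$. Taking $a$ to be the indicator of $x$ completes the proof.
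\end{proof}

From now on, assume the event of Lemma~\ref{lem:warm}. Let $\delta=1/(8000d^2)$ and $\tau=R/\eps$. Every phase satisfies
\begin{equation}\label{eq:big}
R\eps\ge R^2/T\ge C_0^2H^2d^8\ell^2 .
\end{equation}
In particular, $\zeta\le\delta\eps$ when $C_0$ is large.

\paragraph{Policies.}
For each site $x$, let $\pi_x$ maximize $z^0_\pi(x)/w_\pi$. In each episode, draw a site $x$ uniformly. Play $\pi_x$ with probability $\eps/w_{\pi_x}$, and otherwise play the leader. This defines $p$, and $\sum_\pi p(\pi)w_\pi\le2\eps$. Let $\mu=\sum_\pi p(\pi)z_\pi$. For every $\pi$ and $x$,
\begin{equation}\label{eq:cover}
\frac\eps{w_\pi}z_\pi(x)\le\frac{3\eps}{w_{\pi_x}}z^0_{\pi_x}(x)+\zeta\le\frac{9\eps}{w_{\pi_x}}z_{\pi_x}(x)+4\zeta\le9d\mu(x)+4\zeta .
\end{equation}

\paragraph{Model.}
Each phase uses the occupancies $\hat z_\pi$ of the empirical transitions of the previous phase. Phase $0$ uses arbitrary transitions. We claim that, outside a failure event of probability $T^{-3}$ per phase,
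\begin{equation}\label{eq:model}
\|\hat z_\pi-z_\pi\|_1\le\delta w_\pi\qquad\text{for all }\pi .
\end{equation}
In phase $0$, this holds because $2H\le\delta R$. A completed phase provides $N$ independent trajectories from $p$. With probability at least $1-T^{-3}$, their empirical transitions satisfy
\[
\|\hat P_x-P_x\|_1\le C\sqrt{S\ell/(N\mu(x))}\qquad\text{for all }x .
\]
This is trivial if $N\mu(x)\le C\ell$. Otherwise, $x$ is visited at least $N\mu(x)/2$ times by the Chernoff bound, and the usual $\ell_1$ deviation bound applies. The simulation lemma and \eqref{eq:cover} bound the error of the new occupancies by
\[
H\sum_xz_\pi(x)\|\hat P_x-P_x\|_1\le\frac{CHw_\pi}\eps\Big(d^2\sqrt{\ell/N}+d\zeta\Big)\le\frac{\delta w_\pi}{16}.
\]
The first step uses $\sum_x\sqrt{\mu(x)}\le\sqrt{dH}$ and $SH\le d$. The second uses $N\ge\ell R/\eps$ and \eqref{eq:big}. The next phase begins only if $w'_\pi\ge w_\pi/16$, so \eqref{eq:model} holds in it.

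Let $\hat\mu=\sum_\pi p(\pi)\hat z_\pi$, so that $\|\hat\mu-\mu\|_1\le2\delta\eps$. Call $x$ \emph{frequent} if $\hat\mu(x)\ge4\delta\eps$. At a frequent site, $\mu(x)\le\frac32\hat\mu(x)$. Write $a_\pi=z_\hp-z_\pi$ and $\hat a_\pi=\hat z_\hp-\hat z_\pi$. By \eqref{eq:cover}, \eqref{eq:model} and $w_\hp\le w_\pi$,
\begin{equation}\label{eq:diff}
\|\hat a_\pi-a_\pi\|_1\le2\delta w_\pi,\qquad|a_\pi(x)|\le\frac{15dw_\pi}\eps\max\{\hat\mu(x),4\delta\eps\}.
\end{equation}

\paragraph{Queries.}
Let $\|v\|_\diamond=\max_\pi|\ip{\hat a_\pi}v|/w_\pi$. Choose $n$ whose size is within $1$ of the infimum, subject to $\E\|\xi_{n+n^\circ}\|_\diamond\le17$. Set
\[
m_x=\min\{n_x+1,\ \tau\hat\mu(x)/H\}\ \text{ if $x$ is frequent},\qquad m_x=n_x+1\ \text{ otherwise}.
\]
Since $4\delta R\ge H$, we have $m_x\ge1$ everywhere. In each episode, pick a step uniformly. If its site $x$ is frequent, query it with probability $Hm_x/(\tau\hat\mu(x))$. Thus, a frequent site is queried with probability $m_x\mu(x)/(\tau\hat\mu(x))\le3m_x/(2\tau)$. Let $\hat\theta_t=\tau V(m)^{-1}x_tr_t$ and $Y_t(\pi)=\ip{\hat a_\pi}{\hat\theta_t}$.

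By \eqref{eq:diff}, $\|v\|_\diamond\le\|v\|_w+2\delta\|v\|_\infty$, and $\E\|\xi_{n'+n^\circ}\|_\infty\le\sqrt d$ for every allocation $n'$. Under \eqref{eq:inv}, Lemma~\ref{lem:sto} and (F1) therefore show that every allocation feasible for $Q(\theta,\eps,R)$ satisfies our constraint. The expected number of queries is then at most $\frac32M(Q(\theta,\eps,R)+1+d)$.

\paragraph{Bias.}
We have $\E_tY_t(\pi)=\sum_{x\text{ frequent}}\hat a_\pi(x)\theta_t(x)\mu(x)/\hat\mu(x)$. We compare this with $\ip{a_\pi}{\theta_t}$ using \eqref{eq:diff}. Replacing $\hat a_\pi$ by $a_\pi$ changes it by at most $3\delta w_\pi$. Replacing $\mu/\hat\mu$ by $1$ then changes it by at most $30d\delta w_\pi$. Adding the other sites changes it by at most $60d^2\delta w_\pi$. The bias per round is thus at most $93d^2\delta w_\pi\le w_\pi/80$.

\paragraph{Fluctuations.}
We can write $\xi_m=\xi_{n+n^\circ}+\xi'$, where $\xi'$ is an independent centered Gaussian vector. Its coordinate $x$ has variance at most $H/(\tau\hat\mu(x))$ if $x$ is frequent, and is zero otherwise. At frequent sites, \eqref{eq:diff} gives $|\hat a_\pi(x)|\le16dw_\pi\hat\mu(x)/\eps$. By \eqref{eq:big},
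\[
\E\|\xi'\|_\diamond\le\frac{16d}\eps\sqrt{\frac H\tau}\sum_x\sqrt{\hat\mu(x)}\le\frac{16Hd^{3/2}}{\sqrt{R\eps}}\le1 .
\]
So $\E\|\xi_m\|_\diamond\le18$. Lemma~\ref{lem:conc} applies with $V=V(m)$ and $N/\tau=M$, and its bound is at most $CN\sqrt{\ell/M}\le N/80$. Together with the bias bound, this shows that the phase is accurate except with probability $T^{-3}$. Summing the failure probabilities over the warm-up and the phases completes the proof. \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\paragraph{Part 1.}
Let $g_x=\Delta_x+\eps$. The set $Z_\eps$ contains the segment from $x^*$ to $x^*+(\eps/g_x)(x-x^*)$, whose width is at least $\eps/(g_x\sqrt{2\pi n_x})$. So feasibility forces $n_x\ge1/(2\pi g_x^2)$ for $x\ne x^*$. Conversely, take $n_x=16\ln K/g_x^2$ for $x\ne x^*$, and let $n_{x^*}$ be the largest of these numbers. By \eqref{eq:union}, the width is at most $\eps$. Also, $\sum_xn_xg_x\le16K\ln K/\eps\le R$.

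\paragraph{Part 2.}
For $\eps\le1/2$, the cap $Z_\eps$ contains a $(d-1)$-dimensional disc of radius $\sqrt\eps$. In coordinates aligned with this disc, and with $V=V(n)$,
\[
\W(n,Z_\eps)^2\ge c\eps\sum_{i<d}(V^{-1})_{ii}\ge c\eps\sum_{i<d}\frac1{V_{ii}}\ge\frac{c\eps(d-1)^2}{|n|}.
\]
So $|n|\ge cd^2/\eps$. Conversely, $Z_\eps$ lies within distance $2\sqrt\eps$ of $z^*$. Spreading $4d^2/\eps$ queries evenly over an orthonormal basis gives width at most $\eps$. It also gives $\sum_xn_x(\Delta_x+\eps)\le4d^2/\eps+4d^2\le R$.

\paragraph{Part 3.}
All gaps are at most $1/2$, so by scaling it suffices to treat $\eps\le1/2$. Then $Z_\eps=\{(u,1-v):|u|^p\le v\le2\eps\}$. Let $I=\eps^{2/p-2}$. Since $Z_\eps$ contains a horizontal segment of length $2(2\eps)^{1/p}$, feasibility forces $\sum_un_uu^2\ge cI$. Hence $|n|\ge cI$. For $p>2$, H\"older's inequality and $\sum_un_u|u|^p\le2R$ also give $|n|\ge cI^{p/(p-2)}R^{-2/(p-2)}$.

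Conversely, put $C$ queries at $u=0$ and $CI/v^2$ queries at each of $u=\pm v$. Then $V(n)$ is diagonal and the width is at most $\eps$. For $p\le2$, take $v=1$. The second constraint holds because $CI\le C/\eps\le R$. For $p>2$, take $v=\min\{1,(cR/I)^{1/(p-2)}\}$. Since $cR\ge1/\eps$, we have $v^p\ge\eps$, and so $\sum_un_u(\Delta_u+\eps)\le C+CIv^{p-2}\le R$. In both cases $|n|$ matches the lower bound, which is largest at $\eps=R/T$.

\paragraph{Part 4.}
All policies are optimal, so the width equals $\sum_s\rho_s\sqrt{(1/n_{s,1}+1/n_{s,2})/(2\pi)}$. Subject to $|n|=1$, its infimum is approached by taking $n_{s,1}=n_{s,2}$ proportional to $\rho_s^{2/3}$. This gives $\gamma^2\asymp(\sum_s\rho_s^{2/3})^3$, and \eqref{eq:closed} completes the proof. \qed

\end{document}
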